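# A sampling theorem for differential inclusions and application to identification of vehicles from positions alone

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article asks whether a system with unknown bounded input is determined by measurements taken at one fixed sampling period. We consider smooth control-affine systems with inputs in a Euclidean ball, on a compact trapping region, under strong accessibility and a nondegeneracy condition on the input fields. For every sufficiently small period, the set of sampled transitions determines the differential inclusion exactly. Uniqueness holds among all continuous models with a given speed bound, whose values may be any compact convex sets for one input and any ellipsoids for several inputs. For uniformly Lipschitz models it is stable, with the optimal Hölder exponent 1/2. For fully actuated mechanical systems with a trapping region, windows of six positions suffice, among models of the same form with uniform $C^2$ and invertibility bounds.**

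## I. Introduction

When the input of a control system is not recorded, one can still hope to learn the set of velocities that it can produce. Aubin-Frankowski and Petit [1] proposed to approximate the graph of this set-valued map by Support Vector Data Description (SVDD), and used the approximation to recognize transportation modes. Their guarantee assumes access to pairs $(q,q')$. Their real data, however, are GPS records at 1 Hz, which must be smoothed and differentiated. The resulting bias does not vanish when more trajectories are collected.

This raises a question that precedes any algorithm. Consider

$$q'(t)\in F(q(t)),\qquad F(q)\triangleq\Big\{f_0(q)+\sum_{i=1}^m u_if_i(q)\ \Big|\ |u|\le 1\Big\},\tag{1}$$

with $n$ states and smooth fields $f_i$. At sampling period $h$, unlimited data reveal at best the sets $R_h(q)$ of states reachable from $q$ in time exactly $h$. *Does $R_h$ determine $F$, with $h$ fixed?* A different inclusion with the same $R_h$ will be called an *alias*.

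Aliasing is classical for linear systems [2]. For nonlinear differential equations without input, Zeng et al. [3] give a sampling theorem under spectral restrictions on a Koopman-invariant subspace. Certain diffusions are identifiable at a fixed period from their transition probabilities [4], [5]. In (1), neither the input nor a probability law for it is available. When $f_0=0$ and the input fields form a frame, $R_h(q)$ is a Riemannian ball. The question is then related to the Beckman–Quarles theorem [6] and its Riemannian versions [7], on maps that preserve one distance. We know of no earlier uniqueness theorem for $R_h$ covering nonlinear systems with drift, underactuation or partial measurements.

The main result (Proposition 1) answers the question positively for small fixed $h$, under a trapping condition and two rank conditions. It imposes no band limit: competing models obey a speed bound, and are ellipsoidal if $m\ge2$, but they may oscillate at arbitrarily fine scales. Proposition 2 removes the need to measure the state for fully actuated systems of order at least two, within a $C^2$-bounded class of such systems.

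The mechanism is as follows. The support function of any alias is invariant under the time-$h$ map of the Pontryagin flow of (1). Combining this map with small changes of the covector yields a controllable system on the cotangent space. Controllability prevents the difference of the two support functions from oscillating, whereas an alias would require it to oscillate.

Section II sets up the problem. Section III proves the results and discusses their sharpness. Section IV returns to vehicles.

## II. Sampling a differential inclusion

### A. Notations

The state space is $M=\mathbb R^n/\Gamma$, where $\Gamma$ is a discrete, possibly trivial, group of translations. Local computations are made in $\mathbb R^n$. We write $\mathbb B^m$ for the closed unit ball, $d_H$ for the Hausdorff distance, $e^{ta}$ for the flow of a field $a$, and

$$[a,b]\triangleq Db\,a-Da\,b,\qquad \Psi^*b\triangleq(D\Psi)^{-1}\,b\circ\Psi .$$

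Set $G\triangleq(f_1,\dots,f_m)$ and $A\triangleq GG^T$. Positive constants $c,C$ may change from line to line.

Let $Q\subset M$ be the compact closure of a nonempty open set with smooth, possibly empty, boundary. Let $Q_\rho$ be its closed $\rho$-neighborhood. Fix $\rho>0$ and $\Lambda$ such that $F(q)\subset\Lambda\mathbb B^n$ on $Q_{2\rho}$. We always take $h<\rho/\Lambda$.

**Definition 1.** A *competitor* is a $d_H$-continuous map $\tilde F$ on $Q_{2\rho}$ whose values are nonempty compact convex subsets of $\Lambda\mathbb B^n$. If $m\ge2$, these values must be ellipsoids $\tilde f_0(q)+\tilde A(q)^{1/2}\mathbb B^n$, with $\tilde A(q)\succeq0$ of any rank.

Objects attached to $\tilde F$ carry a tilde. The model error is

$$\|\tilde F-F\|\triangleq\begin{cases}\max_Q d_H(\tilde F,F)&\text{if }m=1,\\ \max_Q\big(|\tilde f_0-f_0|+\|\tilde A-A\|\big)&\text{if }m\ge2,\end{cases}$$

and the data error is

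$$\delta_h(\tilde F)\triangleq\frac1h\sup_{q\in Q_\rho}d_H\big(\tilde R_h(q),R_h(q)\big).$$

### B. The extremal flow

For $z=(q,p)\in M\times\mathbb R^n$, define

$$H(z)\triangleq\langle p,f_0(q)\rangle+|G(q)^Tp|,\qquad \tilde H(z)\triangleq\max_{v\in\tilde F(q)}\langle p,v\rangle,\qquad \mathcal D\triangleq\tilde H-H .$$

A set of points $z$ lies *over* $Q$ if its $q$-components belong to $Q$.

Put $\varphi\triangleq G^Tp$. On $\Omega_0\triangleq\{\varphi\ne0\}$, the function $H$ is smooth. Its Hamiltonian field $X$ is

$$q'=f_0+Gu,\qquad p'=-\Big(Df_0+\sum_i u_iDf_i\Big)^Tp,\qquad u=\varphi/|\varphi| .$$

If $m\ge2$, set $\Omega\triangleq\Omega_0$. If $m=1$, then $\varphi'=\langle p,[f_0,f_1]\rangle$ for both values of $u$, and we set $\Omega\triangleq\{(\varphi,\varphi')\ne(0,0)\}$. Within $\Omega$, solutions cross $\{\varphi=0\}$ transversally. Such a crossing is a *switch*.

In both cases we obtain a continuous local flow $\Phi_t$ on $\Omega$ that preserves $H$. Its orbits are the *extremals*. If $z$ and $\Phi_tz$ both belong to $\Omega_0$, then $\Phi$ is smooth near $(t,z)$, and $\Phi_t$ is a local diffeomorphism at $z$.

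Suppose that $m=1$ and that the extremal from $z\in\Omega_0$ follows $f=f_0\pm f_1$ until a switch at time $s(z)$, positive or negative. Then $s(z)$ is a simple root of $s\mapsto\langle p,((e^{sf})^*f_1)(q)\rangle$. It is therefore smooth in $z$. If $f_1$ does not vanish at the switch, then

$$\partial_ps(z)\neq0.\tag{2}$$

### C. Two classical results

**Theorem 1** ([8, Ch. 2]). *A bounded upper semicontinuous differential inclusion with nonempty compact convex values has local solutions through every interior point of its domain, in both time directions.*

In particular, let $\pi(t,x)$ be continuous. The maximizers of $\langle\pi(t,x),\cdot\rangle$ on $\tilde F(x)$ define such an inclusion. Hence $\tilde F$ has trajectories satisfying $\langle\pi,\gamma'\rangle=\tilde H(\gamma,\pi)$ almost everywhere. We call them *$\pi$-maximal*.

**Theorem 2** (Krener [9]; see also [10, Ch. 8]). *Let smooth fields $Y^1,\dots,Y^l$ generate a Lie algebra of full rank at $z\in\mathbb R^k$. For every $\eta>0$, there are indices $i_1,\dots,i_k$ and a point $a^*\in\mathbb R^k$ with $|a^*|_1<\eta$ at which*

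$$a\mapsto e^{a_kY^{i_k}}\circ\dots\circ e^{a_1Y^{i_1}}(z)$$

*has an invertible differential.*

## III. Theoretical guarantees on identification

Let $\mathcal L_0$ be the smallest Lie algebra containing $f_1,\dots,f_m$ and stable under $[f_0,\cdot]$. The following assumptions concern the true system only.

**Assumption 1.** At every $q\in\partial Q$, all velocities in $F(q)$ point strictly into $Q$.

**Assumption 2.** $\mathcal L_0$ has rank $n$ on $Q$.

**Assumption 3.** If $m\ge2$, the fields $f_1,\dots,f_m$ are linearly independent at each point of $Q$. If $m=1$, the same holds for $f_1$ and $[f_0,f_1]$.

By Assumption 1, trajectories starting in $Q$ lie in $\operatorname{int}Q$ at all positive times. Assumption 2 is the strong accessibility condition of Sussmann and Jurdjevic [11]. Assumption 3 implies $n\geq2$.

### A. Main results

Assumptions 1–3 are in force until the end of the proof of Proposition 1. The first lemma is a quantitative form of the classical optimality of short extremals.

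**Lemma 1** (Quadratic support inequality). *Let $Z\subset\Omega$ be compact and over $Q$. There are $T,C>0$ such that the following holds. Let $z=(q,p)\in Z$, $0\le t\le T$ and $(q_t,p_t)=\Phi_tz$. Every trajectory $x$ of $F$ with $|x(0)-q|\le T$ satisfies*

$$\langle p_t,x(t)-q_t\rangle-\langle p,x(0)-q\rangle\le C\big(|x(0)-q|^2+|x(t)-q_t|^2\big).\tag{3}$$

*Proof.* For small $T\le 1$, all curves stay in a small ball around $q$. A smooth change of coordinates alters the left side of (3) by a term bounded by the right side. If $m=1$, we may thus work in one of finitely many charts in which $f_1$ is constant.

Let $u$ be the input of the extremal and $v$ that of $x$. Put $\Delta(s)=x(s)-q_s$ and $w=\int_0^t|v-u|$. Gronwall's inequality gives $|\Delta|\le C(|\Delta(0)|+w)$. The equation for $p_s$ gives

$$\frac{d}{ds}\langle p_s,\Delta\rangle\le C|\Delta|^2+\langle\varphi,v-u\rangle+\langle p_s,(G(x)-G(q_s))(v-u)\rangle.\tag{4}$$

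Where $\varphi\neq0$, the relations $u=\varphi/|\varphi|$ and $|v|\le1$ imply

$$\langle\varphi,v-u\rangle\le-\tfrac12|\varphi|\,|v-u|^2.\tag{5}$$

If $m\ge2$, then $|\varphi|\ge c$. By Young's inequality, the right side of (4) is at most $C|\Delta|^2-c|v-u|^2$. Moreover $\int_0^t|v-u|^2\ge w^2$.

If $m=1$, the last term of (4) vanishes and the middle one equals $-|\varphi||v-u|$. For small $T$, one of $|\varphi|$ and $|\varphi'|$ is at least $c$ throughout $[0,T]$. Hence $\{s:|\varphi(s)|\le\eta\}$ has measure at most $C_1\eta$ for every $\eta>0$. Taking $\eta=w/(4C_1)$ yields

$$\int_0^t|\varphi||v-u|\ge\eta(w-2C_1\eta)=\frac{w^2}{8C_1}.$$

In both cases the left side of (3) is at most $CT(|\Delta(0)|^2+w^2)-cw^2$. It remains to take $T$ small. □

The next lemma adapts the time-shift argument behind the constancy of the Hamiltonian in the maximum principle. Here the extremal belongs to one inclusion and the conserved Hamiltonian to another.

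**Lemma 2** (Conservation and sign change). *Let $Z\subset\Omega$ be compact and over $Q$. There are $T,C,\epsilon_0>0$ with the following property. Let $\tilde F$ be a competitor with modulus of continuity $\varpi$, put $\delta=\delta_h(\tilde F)$, and suppose $h,\delta\le\epsilon_0$. Let $z\in Z$.*

*i) If $k\in\mathbb N$, $kh\le T$, $0<\epsilon\le\epsilon_0$ and $\delta\le\epsilon$, then*

$$|\mathcal D(\Phi_{kh}z)-\mathcal D(z)|\le C\big(\delta/\epsilon+\epsilon+\varpi(C\epsilon)\big).$$

*ii) If $Z\subset\Omega_0$, there are points $z^\pm$ within $Ch$ of $z$ such that $\mathcal D(z^+)\ge-C\delta$ and $\mathcal D(z^-)\le C\delta$.*

*Proof.* i) For small $T,\epsilon_0$, all curves below stay in $Q_\rho$. Put $t=kh$. The map $R_h$ is $e^{Ch}$-Lipschitz for $d_H$. Induction on $k$ gives, for $x$ near $q$,

$$d_H\big(\tilde R_t(x),R_t(x)\big)\le e^{CT}kh\,\delta\le C\delta .$$

Consequently (3) holds for trajectories of $\tilde F$, with $C\delta$ added on the right. There is also a trajectory $\gamma$ of $\tilde F$ with $\gamma(0)=q$ and $|\gamma(t)-q_t|\le C\delta$. Extend it so that it is $p$-maximal on $[-\epsilon,0]$ and $p_t$-maximal on $[t,t+\epsilon]$. Then

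$$\begin{aligned}\langle p_t,\gamma(t+\epsilon)-q_t\rangle&\ge\epsilon\tilde H(\Phi_tz)-C\epsilon\,\varpi(C\epsilon)-C\delta,\\ \langle p,\gamma(\epsilon)-q\rangle&\le\epsilon\tilde H(z)+C\epsilon\,\varpi(C\epsilon).\end{aligned}$$

Applying the perturbed inequality (3) to $\gamma(\cdot+\epsilon)$ gives

$$\epsilon\big(\tilde H(\Phi_tz)-\tilde H(z)\big)\le C\big(\delta+\epsilon^2+\epsilon\,\varpi(C\epsilon)\big).$$

Similarly,

$$\begin{aligned}\langle p_t,\gamma(t-\epsilon)-q_t\rangle&\ge-\epsilon\tilde H(\Phi_tz)-C\epsilon\,\varpi(C\epsilon)-C\delta,\\ \langle p,\gamma(-\epsilon)-q\rangle&\le-\epsilon\tilde H(z)+C\epsilon\,\varpi(C\epsilon),\end{aligned}$$

so the shift $\gamma(\cdot-\epsilon)$ bounds the opposite difference. Finally, $H(\Phi_tz)=H(z)$.

ii) The method of characteristics gives a smooth solution of

$$\partial_sV+H(x,\nabla V)=0,\qquad V(0,x)=\langle p,x-q\rangle,$$

near $(0,q)$. Its domain and bounds are uniform in $z\in Z$. The function $V$ is nonincreasing along trajectories of $F$ and vanishes along $q_s$. Along a trajectory $\gamma$ of $\tilde F$ starting at $q$,

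$$V(h,\gamma(h))\le\int_0^h\mathcal D\big(\gamma(s),\nabla V(s,\gamma(s))\big)\,ds,\tag{6}$$

with equality if $\gamma$ is $\nabla V$-maximal. The arguments of $\mathcal D$ are within $Ch$ of $z$.

Some $\gamma$ ends within $h\delta$ of $q_h$. For it, the left side of (6) is at least $-Ch\delta$, which provides $z^+$. A $\nabla V$-maximal trajectory ends within $h\delta$ of $R_h(q)$, where $V(h,\cdot)\le0$. For it, both sides of (6) are at most $Ch\delta$, which provides $z^-$. □

We now introduce an auxiliary control system. For $z\in\Omega_0$ over $\operatorname{int}Q$, let $I(z)$ be the set of $t\in\mathbb R$ such that the extremal arc from $z$ to $\Phi_tz$ is defined, lies over $\operatorname{int}Q$ and ends in $\Omega_0$. This set is open and contains $0$. For $t\in I(z)$, define near $z$

$$Y_{t,i}\triangleq\Phi_t^*\,\partial_{p_i}.$$

Following $Y_{t,i}$ means following an extremal for time $t$, changing the covector, and returning along the new extremal.

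Such a point $z$ is called *steerable* if $m\ge2$, or if $m=1$ and the arc has exactly one switch for some $t\in I(z)$.

**Lemma 3** (Controllability through the covector). *If $z$ is steerable, the fields $Y_{t,i}$, for $t\in I(z)$ and $i\le n$, generate a Lie algebra of rank $2n$ at $z$.*

*Proof.* Let $\mathcal M$ be the module, over germs of smooth functions at $z$, generated by the fields $\operatorname{ad}_X^kY_{t,i}$ and their iterated brackets. It is a Lie algebra stable under $\operatorname{ad}_X$.

Since $\partial_tY_{t,i}=[X,Y_{t,i}]$, each generator is a derivative, in the time parameters, of an iterated bracket of the $Y_{t,i}$. Its value at $z$ therefore lies in the span of the values of those brackets. It suffices to prove that $\mathcal M$ has rank $2n$ at $z$.

Taking $t=0$ shows that $\mathcal M$ contains every $\partial_{p_i}$. It thus contains the $q$-component of each of its elements. We must show that these components span $\mathbb R^n$.

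*Case $m\ge2$.* Bracketing $X$ once or twice with $\partial_{p_i}$ shows that $G\,\partial_{p_i}u$ and $G\,\partial^2_{p_i}u$ belong to $\mathcal M$. Since $G^T$ is onto, the vectors $\partial_{p_i}u$ span $u^\perp$. Also

$$\langle u,\partial^2_{p_i}u\rangle=-|\partial_{p_i}u|^2,$$

which is nonzero for some $i$ because $m\ge2$. Some $m$ of these derivatives therefore form a basis of $\mathbb R^m$ near $z$. It follows that $f_1,\dots,f_m\in\mathcal M$.

If a field $b(q)$ belongs to $\mathcal M$, so does the $q$-component of $[X,b]$, namely

$$[f_0,b]+\sum_iu_i[f_i,b]-\sum_i\langle\partial_qu_i,b\rangle f_i .$$

Hence $[f_0,b]\in\mathcal M$. Thus $\mathcal L_0\subset\mathcal M$, and Assumption 2 applies.

*Case $m=1$.* Choose $t$ with exactly one switch. For $\bar z=(\bar q,\bar p)$ near $z$, the arc follows $f=f_0+\varsigma f_1$ until time $s=s(\bar z)$, and then $f_0-\varsigma f_1$, where $\varsigma=\pm1$. For a field $b$ on $M$, define a field with zero $p$-component by

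$$b^\sharp(\bar z)\triangleq\big((e^{sf})^*b\big)(\bar q)\big|_{s=s(\bar z)} .$$

The endpoint $e^{(t-s)(f_0-\varsigma f_1)}e^{sf}\bar q$ is constant along $Y_{t,i}$. Differentiating it shows that the $q$-component of $Y_{t,i}$ equals $-2\varsigma\,(Y_{t,i}s)\,f_1^\sharp$. Apply (2) backward from $\Phi_tz$: it gives $Y_{t,i}s\ne0$ at $z$ for some $i$. Hence $f_1^\sharp\in\mathcal M$.

The chain rule gives

$$\begin{aligned}[\partial_{p_i},b^\sharp]&=(\partial_{p_i}s)\,[f,b]^\sharp,\\ [a^\sharp,b^\sharp]&=[a,b]^\sharp+(a^\sharp s)\,[f,b]^\sharp-(b^\sharp s)\,[f,a]^\sharp .\end{aligned}$$

By (2) and the first identity, $\{b:b^\sharp\in\mathcal M\}$ is stable under $[f,\cdot]$. By the second, it is a Lie algebra. It contains $f_1$, so it is stable under $[f_0,\cdot]$ and contains $\mathcal L_0$. Assumption 2, at the switching point, finishes the proof. □

**Proposition 1** (Main result: Sampling theorem for differential inclusions). *Under Assumptions 1–3, there are $h_0,C>0$, depending on $F,Q,\rho,\Lambda$, such that for every $0<h\le h_0$ and every competitor $\tilde F$:*

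*i) if $\tilde R_h=R_h$ on $Q_\rho$, then $\tilde F=F$ on $Q$;*

*ii) if $\tilde F$ is $\Lambda$-Lipschitz for $d_H$, then*

$$\|\tilde F-F\|\le C\,\delta_h(\tilde F)^{1/2}.\tag{7}$$

*Proof.* Suppose that no pair $(h_0,C)$ works. Then there are $h_j\to0$ and competitors $\tilde F_j$ such that

$$\nu_j\triangleq\|\tilde F_j-F\|>j\sqrt{\delta_j},\qquad\delta_j\triangleq\delta_{h_j}(\tilde F_j),$$

and, for each $j$, either $\delta_j=0$ or $\tilde F_j$ is $\Lambda$-Lipschitz. The $\nu_j$ are bounded, so $\delta_j\to0$. Set $d_j\triangleq\mathcal D_j/\nu_j$.

*Step 1: two properties of $d_j$.*

**(P1)** On each compact subset of $\Omega_0$ over $Q$, the $d_j$ are locally Lipschitz in $p$, with a constant independent of $j$.

Indeed, if $m=1$, then $|d_j(q,p)|\le|p|$. Moreover $d_j(q,\cdot)$ is convex on each half-space $\{\pm\langle p,f_1(q)\rangle\ge0\}$, because $H(q,\cdot)$ is linear there. These two facts give (P1). If $m\ge2$, then

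$$d_j(q,p)=\langle p,\zeta_j\rangle+\frac{p^TS_jp}{\sqrt{p^T\tilde A_jp}+\sqrt{p^TAp}},\tag{8}$$

where $\zeta_j=(\tilde f_{0,j}-f_0)/\nu_j$ and $S_j=(\tilde A_j-A)/\nu_j$ satisfy $|\zeta_j|+\|S_j\|\le1$. The denominator is $2\Lambda$-Lipschitz in $p$ and bounded below on the compact set. This again gives (P1).

**(P2)** The differences $d_j(\Phi_tz)-d_j(z)$ tend to $0$, uniformly over bounded times $t\in h_j\mathbb Z$ and over arcs in a fixed compact subset of $\Omega$ over $Q$.

To see this, cut the arc into a bounded number of pieces whose durations are multiples of $h_j$ not exceeding $T$. Apply Lemma 2 i) to each piece. Let $\epsilon\to0$ if $\delta_j=0$, and take $\epsilon=\sqrt{\delta_j}$ otherwise.

*Step 2: if $z$ is steerable and $z_j\to z$, then $d_j(z_j)\to0$.*

By Lemma 3, finitely many fields $Y^1,\dots,Y^l$, with times $t_1,\dots,t_l\in I(z)$, have full Lie rank at $z$. Replace each $t_i$ by a nearest multiple $t_{i,j}$ of $h_j$, and call the resulting field $Y^i_j$. On a small compact neighborhood $W$ of $z$, we have $Y_j^i\to Y^i$ in $C^\infty$.

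The map $\Phi_{t_{i,j}}$ sends an integral arc of $Y_j^i$ in $W$, of duration $a$, onto a segment of length $|a|$ on which $q$ is constant. For large $j$, these segments lie in a fixed compact subset of $\Omega_0$ over $Q$. By (P1) and (P2), the values of $d_j$ at the two ends of the arc differ by at most

$$C_0|a|+o(1),\tag{9}$$

uniformly over such arcs.

Fix a small $\eta>0$. Take indices and $a^*\in\mathbb R^{2n}$ from Theorem 2, and put

$$E_j(a,\bar z)\triangleq e^{a_{2n}Y_j^{i_{2n}}}\circ\dots\circ e^{a_1Y_j^{i_1}}(\bar z).$$

These maps converge in $C^1$ to a map $E$ for which $\partial_aE(a^*,z)$ is invertible. Also $E_j(a^*,z_j)\to E(a^*,z)$. For large $j$, the inverse function theorem provides $a^{(j)}\to a^*$ with

$$E_j(a^{(j)},z)=E_j(a^*,z_j).$$

Thus $z$ and $z_j$ are joined exactly by $4n$ arcs in $W$, of total duration less than $2\eta$. By (9), $\limsup|d_j(z_j)-d_j(z)|\le2C_0\eta$. As $C_0$ does not depend on $\eta$,

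$$d_j(z_j)-d_j(z)\to0\quad\text{for every sequence }z_j\to z.$$

Apply this to the points $z_j^\pm$ of Lemma 2 ii). Since $\delta_j/\nu_j\to0$, we obtain $\liminf d_j(z)\ge0\ge\limsup d_j(z)$. This proves Step 2.

For the remaining steps, let $q_j\in Q$ attain the maximum defining $\nu_j$. After extraction, $q_j\to q\in Q$.

*Step 3: contradiction for $m\ge2$.*

Let $G(q)^Tp\ne0$. By Assumption 1, $\Phi_t(q,p)$ is steerable for small $t>0$. Approximating $t$ by multiples of $h_j$, we deduce from (P2) and Step 2 that $d_j(q_j,p)\to0$.

After another extraction, $(\zeta_j,S_j,\tilde A_j)(q_j)$ converges to some $(\zeta,S,A_\infty)$ with $|\zeta|+\|S\|=1$. The limit of (8) vanishes on the dense symmetric set $\{p:G(q)^Tp\neq0\}$. Its odd part gives $\zeta=0$ and its even part gives $S=0$, a contradiction.

*Step 4: contradiction for $m=1$.*

Put $g=f_1(q)$ and $b=[f_0,f_1](q)$. We first show that

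$$d_j(q_j,p_j)\to0\quad\text{if }p_j\to p,\quad\langle p,g\rangle=0,\quad\langle p,b\rangle\ne0.\tag{10}$$

Choose $t>0$ so that $\Phi_s(q,p)\in\Omega_0$ for $0<s\le t$. This arc lies over $\operatorname{int}Q$. Call its endpoint $(x,\pi)$. By (2), there are $\pi^*$ arbitrarily close to $\pi$ whose backward extremal switches after a duration less than $t$. Up to that switch its $q$-component is unchanged, so $(x,\pi^*)$ is steerable. Properties (P1), (P2) and Step 2 give

$$\limsup|d_j(q_j,p_j)|\le C|\pi-\pi^*|.$$

Letting $\pi^*\to\pi$ proves (10).

Next, Assumption 3 provides $\bar p\perp g$ with $\langle\bar p,b\rangle=-1$. Set $p^\pm=\pm(\bar p+\eta g)$, with $\eta>0$ small. The extremals from $(q,p^\pm)$ switch at a positive time, so their points at small positive times are steerable. As in Step 3,

$$d_j(q_j,p^\pm)\to0.\tag{11}$$

The function $\ell_j\triangleq d_j(q_j,\cdot)$ is sublinear on each closed half-space bounded by $\Pi_j\triangleq f_1(q_j)^\perp$. Choose a basis of $g^\perp$ with no vector orthogonal to $b$, and project it onto $\Pi_j$. By (10), $\ell_j$ tends to $0$ at these vectors and their opposites. Sublinearity, including $\ell_j(\xi)\ge-\ell_j(-\xi)$, then gives $|\ell_j(\xi)|\le o(1)|\xi|$ on $\Pi_j$.

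Every unit vector can be written $p=\lambda p^\pm+\xi$ for one choice of sign, with $\lambda\ge0$ and $\xi\in\Pi_j$ uniformly bounded. Sublinearity on the corresponding half-space gives

$$|\ell_j(p)-\lambda\ell_j(p^\pm)|\le\max\big(\ell_j(\xi),\ell_j(-\xi)\big).$$

With (11), this yields $\max_{|p|=1}|\ell_j(p)|\to0$. But this maximum equals $d_H(\tilde F_j(q_j),F(q_j))/\nu_j=1$. □

We turn to partial measurements. Consider

$$y^{(r)}=\mathsf c(q)+B(q)u,\qquad |u|\le1,\qquad q=(y,y',\dots,y^{(r-1)}),\tag{12}$$

with $y,u\in\mathbb R^d$, $r\ge2$ and $n=rd$. The group $\Gamma$ acts on $y$ only. Let $\mathcal S_\Lambda$ be the class of systems (12) for which $\mathsf c,B$ are $\Gamma$-periodic, have $C^2$ norms at most $\Lambda$ on $\mathbb R^n$, and satisfy $\|B^{-1}\|\le\Lambda$. We work in $\mathbb R^n$ and identify $Q$ with its lift.

Encode the samples $y(0),\dots,y((r-1)h)$ by

$$w\triangleq\big(P(0),\dots,P^{(r-1)}(0)\big)\in\mathbb R^n,$$

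where $P$ is their interpolating polynomial of degree less than $r$. These samples do not determine the state, since the input is unknown. One additional sample does so when it is extreme.

**Lemma 4** (Extreme samples fix the state). *Fix a unit vector $e\in\mathbb R^d$. For $h$ small in terms of $r,d,\Lambda$, every system in $\mathcal S_\Lambda$ has the following property. For each $w$, exactly one trajectory on $[0,rh]$ maximizes $\langle e,y(rh)\rangle$ among those with first samples $w$. Its initial and final states $\alpha_0(w),\alpha_r(w)$ define $C^1$ diffeomorphisms of $\mathbb R^n$ that commute with $\Gamma$ and satisfy*

$$\|D\alpha_i-I\|\le Ch,\qquad|\alpha_i(w)-w|\le Ch(1+|w|),$$

*with $C$ depending only on $r,d,\Lambda$.*

*Proof.* For $s\in[0,r]$, put $x(s)=q(hs)$ and $a(s)=y^{(r)}(hs)$. Let $\kappa(\cdot,\theta)$ be $(\cdot-\theta)_+^{r-1}/(r-1)!$ minus its interpolating polynomial at $0,\dots,r-1$. Taylor's formula gives

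$$y(hs)=P(hs)+h^r\!\int_0^r\!\kappa(s,\theta)a(\theta)\,d\theta,\qquad x(s)=J_h(s)w+\int_0^r\!L_h(s,\theta)a(\theta)\,d\theta .$$

Here $J_h=I+O(h)$. The blocks of $L_h$ are $h^{r-i}\partial_s^i\kappa$ for $0\le i<r$, so $\|L_h\|\le Ch$.

The function $\beta\triangleq\kappa(r,\cdot)$ is the cardinal B-spline of order $r$. It is positive on $(0,r)$, equals $\theta^{r-1}/(r-1)!$ on $[0,1]$, and is symmetric about $r/2$. We must maximize $\int\beta\langle e,a\rangle$. We claim that

$$\int_0^r\|L_h(s,\theta)\|\,\beta(s)\,ds\le Ch\,\beta(\theta).\tag{13}$$

This is immediate for $\theta\in[1,r-1]$. If $\theta>r-1$, then $\kappa(s,\theta)=0$ for $s<\theta$, and $\beta(s)\le\beta(\theta)$ for $s>\theta$. If $\theta<1$, then $\beta(s)\le\beta(\theta)$ for $s<\theta$. For $s>\theta$ in that case, $\kappa(s,\theta)$ is $\pm\beta(\theta)$ times the Lagrange polynomial of the node $0$. This proves (13).

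Let $\chi(q,\mu)=\langle\mu,\mathsf c(q)\rangle+|B(q)^T\mu|$, and consider

$$\begin{aligned}x(s)&=J_h(s)w+\int_0^rL_h(s,\theta)\,\nabla_\mu\chi\big(x(\theta),\mu(\theta)\big)\,d\theta,\\ \mu(\theta)&=e+\frac1{\beta(\theta)}\int_0^rL_h(s,\theta)^T\,\nabla_q\chi\big(x(s),\mu(s)\big)\,\beta(s)\,ds .\end{aligned}$$

Take $x$ continuous and $\|\mu-e\|_{L^\infty}\le1/2$. By (13), for small $h$ the right sides define a $C^1$ contraction of this set, with constant $Ch$. Its fixed point satisfies $\mu=e+O(h)$ and depends in a $C^1$ way on $w$. Moreover $\partial_wx(s)=I+O(h)$ and $x(s)-w=O(h(1+|w|))$. Thus $w\mapsto x(0)$ and $w\mapsto x(r)$ have all the properties stated for $\alpha_0,\alpha_r$.

The fixed point $x$ is a trajectory with input $u=B^T\mu/|B^T\mu|$. Let $(\hat x,\hat a,\hat u)$ be another trajectory with the same $w$. The equation for $\mu$ and Fubini's theorem give

$$\int\beta\langle e,\hat a-a\rangle=\int\beta\Big(\langle\mu,\hat a-a\rangle-\langle\nabla_q\chi(x,\mu),\hat x-x\rangle\Big).$$

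By Taylor's formula, (5) and Young's inequality, the bracket is at most $C|\hat x-x|^2-c|\hat u-u|^2$. Since $|\hat a-a|\le C(|\hat x-x|+|\hat u-u|)$, it is also at most $C|\hat x-x|^2-c|\hat a-a|^2$. Cauchy–Schwarz and (13) give

$$\int\beta|\hat x-x|^2\le Ch^2\int\beta|\hat a-a|^2 .$$

For small $h$, the objective is therefore strictly smaller unless $\hat a=a$. □

Let $\mathcal W_h$ be the set of windows $\big(y(0),y(h),\dots,y((2r+1)h)\big)$ of trajectories of (12) for which $w\in Q_\rho$.

**Proposition 2** (Identification from positions alone). *Let a smooth system in $\mathcal S_\Lambda$ satisfy Assumption 1. There is $h_0>0$ such that, for $0<h\le h_0$, every system in $\mathcal S_\Lambda$ with $\tilde{\mathcal W}_h=\mathcal W_h$ satisfies*

$$\tilde{\mathsf c}=\mathsf c\quad\text{and}\quad\tilde B\tilde B^T=BB^T\quad\text{on }Q.$$

*Proof.* Write (12) in the form (1). For $k<r$, the component of $\operatorname{ad}_{f_0}^kf_i$ along $y^{(r-1-k)}$ is $(-1)^k$ times the $i$-th column of $B$. Its components along lower derivatives vanish. Assumptions 2 and 3 follow.

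For $w\in Q_\rho$, let $\mathbf b(w)$ be the $r+1$ samples of the trajectory in Lemma 4. This block is determined by $\mathcal W_h$, so it is the same for both systems. Each system has exactly one trajectory through it. Hence, for $w,\bar w\in Q_\rho$:

- $\alpha_0(\bar w)=\alpha_r(w)$ if and only if $\mathbf b(w)$ and $\mathbf b(\bar w)$, overlapping in one sample, form the beginning of a window;
- $\alpha_0(\bar w)\in R_h(\alpha_r(w))$ if and only if their concatenation is a window.

The same equivalences hold with tildes. Put $\Psi\triangleq\tilde\alpha_0\circ\alpha_0^{-1}$. Let $q\in Q_{\rho/2}$ and $w=\alpha_r^{-1}(q)$. For either system, $w$ and any $\bar w$ satisfying one of the two relations are within $O(h)$ of $q$, hence in $Q_\rho$. The first equivalence gives $\tilde\alpha_r(w)=\Psi(q)$. The second then gives

$$\tilde R_h(\Psi(q))=\Psi(R_h(q)).$$

Consider $\hat F\triangleq(D\Psi)^{-1}\tilde F\circ\Psi$. It is continuous, $\Gamma$-periodic and ellipsoid-valued. It is bounded on $Q_\rho$ independently of $h$ and of the competing system. Its time-$h$ reachable map equals $R_h$ on $Q_{\rho/2}$. Proposition 1 i), with $\rho/2$ and a larger speed bound, gives $\hat F=F$ on $Q$ for small $h$.

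Thus $\Psi$ sends trajectories of $F$ in $Q$ to trajectories of $\tilde F$. It preserves the component $y$, and therefore all derivatives of $y$ along these trajectories. Hence $\Psi$ is the identity on $Q$. Then $D\Psi=I$ on $Q$, and $\tilde F=\hat F=F$ there. □

### B. Further results

The role of Assumption 2 is to exclude a hidden clock. A *clock* is a smooth map $\tau$ from a neighborhood of $Q$ to a circle $\mathbb R/T\mathbb Z$ such that $d\tau(f_0)=1$ and $d\tau(f_i)=0$ for $i\ge1$.

**Proposition 3** (Clocks produce aliases). *If (1) has a clock on $Q_{2\rho}$, it has smooth aliases arbitrarily close to $F$ for every period $h=T/k$ with $k$ a large integer.*

*Proof.* Take a smooth nonconstant $h$-periodic function $\varrho$, close to $1$, with

$$\int_0^h\frac{d\tau}{\varrho(\tau)}=h.\tag{14}$$

The trajectories of $\tilde F=\varrho(\tau)F$ are reparametrized trajectories of $F$. The elapsed time for $F$ is the increment of $\tau$. Along $\tilde F$ we have $\tau'=\varrho(\tau)$, so by (14) this increment is exactly $h$ in time $h$. Hence $\tilde R_h=R_h$. □

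**Corollary 1** (Necessity of strong accessibility). *Let $Q$ be connected, with first Betti number $b_1(Q)\le1$. Let the fields be analytic, satisfy Assumptions 1 and 3, and generate a Lie algebra of rank $n$ on $Q$. Then Proposition 1 i) holds for all $\rho,\Lambda$ if and only if Assumption 2 holds. If $b_1(Q)=0$, it always holds.*

*Proof.* We use the classical dichotomy of [11]. By analyticity, the flows of $f_0,\dots,f_m$ preserve the distribution $\mathcal L_0$. By Chow's theorem its rank is constant on a connected neighborhood of $Q$. This rank is $n$ or $n-1$, because the full Lie algebra is $\mathbb Rf_0+\mathcal L_0$.

Suppose it is $n-1$. Define a one-form by $\omega(f_0)=1$ and $\omega(\mathcal L_0)=0$. Brackets of fields in $\mathbb Rf_0+\mathcal L_0$ belong to $\mathcal L_0$, so $d\omega=0$. The form is not exact on $Q$, since a primitive would increase at unit speed along a trajectory that remains in $Q$. Thus $b_1(Q)=1$, and the periods of $\omega$ form a group $T\mathbb Z$ with $T>0$. Integrating $\omega$ near $Q$ gives a clock, and Proposition 3 applies for small $\rho$. □

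*The speed bound is needed.* Let $J$ be the rotation by $\pi/2$ in the plane. The inclusion $F(q)=-q+\mathbb B^2$ satisfies Assumptions 1–3 on $2\mathbb B^2$. It has the same $R_h$ as $F(q)+(2\pi/h)Jq$.

*The exponent in (7) is optimal.* Fix $h$ and $q_0\in\operatorname{int}Q$. Let $\psi$ be smooth and compactly supported, with $\psi(x)=x$ near $0$. Push $F$ forward by the diffeomorphism

$$q\mapsto q+\epsilon^2\psi\big((q-q_0)/\epsilon\big).$$

The resulting models are uniformly bounded and Lipschitz as $\epsilon\to0$, so (7) applies to them when $\Lambda$ is large. They satisfy $\delta_h\le C\epsilon^2/h$. Since $\tilde F(q_0)=(1+\epsilon)F(q_0)$, they also satisfy $\|\tilde F-F\|\ge c\epsilon$.

Finally, (7) removes the differentiation bias from the procedure of [1]. Take $M=\mathbb R^n$ and define the graph of difference quotients

$$K_h(F)\triangleq\big\{\big(q,(x-q)/h\big)\ \big|\ q\in Q_\rho,\ x\in R_h(q)\big\}.$$

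**Corollary 2** (Consistency of SVDD at a fixed period). *In the setting of Proposition 1, let $F$ be $\Lambda$-Lipschitz and $h\le h_0$. Let $X_N$ consist of $N\ge2$ possibly noisy points with $d_H(X_N,K_h(F))\le\epsilon$. Let $K^{SVDD}_\sigma$ be their hard-margin Gaussian SVDD set of width $\sigma$, and put $\vartheta=\epsilon+\sigma\sqrt{2\ln N}$. There are $\Lambda$-Lipschitz competitors with $d_H(K_h(\tilde F),K_\sigma^{SVDD})\le\vartheta$, and all of them satisfy*

$$\|\tilde F-F\|\le C\sqrt\vartheta,$$

*with $C$ independent of $h,N,\sigma,\epsilon$.*

*Proof.* By [1, §II-C and proof of Proposition 1],

$$X_N\subset K_\sigma^{SVDD}\subset X_N+\sigma\sqrt{2\ln N}\,\mathbb B^{2n}.$$

So $F$ is such a competitor, and any other satisfies $d_H(K_h(\tilde F),K_h(F))\le2\vartheta$. By Filippov's estimate [8], moving an initial state by $\eta$ allows a trajectory of a $\Lambda$-Lipschitz inclusion to be matched with velocity error at most $\Lambda e^{\Lambda h}\eta$ on $[0,h]$. The fibers of both graphs are thus $\Lambda e^{\Lambda h}$-Lipschitz in $q$. Hence $\delta_h(\tilde F)\le2(1+\Lambda e^{\Lambda h})\vartheta$, and (7) applies. □

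## IV. Application to detection of transportation modes

Consider a longitudinal vehicle model of the kind used in [1], with the position $y$ included:

$$m_v\,y''=-\Theta(y,y')+F_{max}\,u,\qquad|u|\le1.\tag{15}$$

The resistance $\Theta$ is smooth, has bounded $C^2$ norm, and is periodic in $y$. This covers a level road and a closed circuit. Suppose that, for some $v_-<v_+$ and all $y$,

$$\Theta(y,v_+)>F_{max},\qquad\Theta(y,v_-)<-F_{max}.$$

Then Assumptions 1–3 hold on the cylinder $Q=\{v_-\le y'\le v_+\}$. What can be identified depends on the sensor.

*Speed only.* On a level road, $v=y'$ obeys a scalar inclusion $v'\in[a_-(v),a_+(v)]$, and

$$R_h(v)=[e^{ha_-}v,\ e^{ha_+}v].$$

On a maximal interval where $a_-\ne0$, let $\tau$ be a primitive of $1/a_-$. Replace $a_-$ there by $\varrho(\tau)a_-$, with $\varrho$ close to $1$ as in (14). The new field is Lipschitz and has the same time-$h$ flow. Thus, at every sampling period, speed records admit Lipschitz aliases with a different braking limit. In particular, Assumption 3 cannot simply be deleted from Proposition 1.

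*Position and speed.* By Proposition 1, these aliases disappear for small $h$. So do all other continuous convex aliases with a given speed bound.

*Position only.* By Proposition 2 with $r=2$, for small $h$ the windows of six positions determine $\Theta/m_v$ and $F_{max}/m_v$ on $Q$, within $\mathcal S_\Lambda$. If $F_{max}$ is known, they determine the mass. This gives identifiability, in model (15), for the mass estimation problem raised in the conclusion of [1]. With $d=2$, the same proposition covers planar positions and a nondegenerate ellipse of admissible accelerations, on a trapping region.

For mode detection, take finitely many models (15) that are pairwise distinct on a common trapping region. For all small $h$, their sets of windows are pairwise distinct. For each pair of modes, some record of six positions is therefore possible for one and impossible for the other. As with the envelopes in [1], one set may contain the other, so a given record need not identify its mode.

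## V. Conclusion and perspectives

Under the stated assumptions, one small sampling period retains all the information about a differential inclusion, even though the input is never observed. For fully actuated systems of higher order, the succession of positions also replaces the measurement of derivatives.

Several questions remain. The threshold $h_0$ comes from a compactness argument and is not explicit. For several inputs, only ellipsoidal competitors have been treated. Proposition 2 gives uniqueness without a stability estimate. Finally, the results concern the full set of possible transitions or windows, and the speed at which a particular driver explores that set requires a separate statistical analysis.
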